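# A sharp limit on predicting transition positions in planar fast-slow systems with self-induced stochastic resonance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise on the fast variable of a fast-slow system can make it leave a slow manifold at an almost deterministic position. This is the mechanism of self-induced stochastic resonance (SISR), and Zhu and Nakao predicted the position by a distance matching condition. In this paper, we determine how far such predictions can be improved. Suppose that one fast variable, confined within a distance $L$ of a threshold, is uniformly tilted by a monotone slow variable and starts in its quasistationary state. We prove an inequality for the transition position that holds for every landscape, timescale ratio and noise strength $\sigma$. When the initial escape rate is negligible, it forces a standard deviation of at least $\pi\sigma/(\sqrt{24}L)$. The constant is optimal and is approached by FitzHugh-Nagumo systems in the SISR limit. In that limit, the distance is shown to be the only weight, up to a factor, whose matching condition locates the peak of the Kramers transition density to order $\sigma^3$. For transitions with monotone slow motion, its asymptotic root-mean-square error can be reduced by about 8.8% and no further.

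## I. Introduction

Random forces can produce regular motion. A striking example is self-induced stochastic resonance (SISR), analyzed by Freidlin [1] and by Muratov *et al.* [2,3]. A slow variable lowers the barrier of a fast one, and weak noise triggers a jump at nearly the same position in every cycle. Zhu and Nakao [4] refined the prediction of this position. They integrated a mean first passage velocity along the slow manifold and matched the result to the distance from the barrier. In simulations, this distance matching condition (DMC) outperformed two variants with other weights. It was later applied to phase reduction, together with a quasistatic first passage distribution [5], and to bursting [6].

The accuracy of any such prediction is limited by the spread of the transition position. This spread has a long history in the study of flux switching and bond rupture. Kurkijärvi [7], Garg [8], Evans and Ritchie [9] and Dudko *et al.* [10] computed it from an instantaneous escape rate. A rate that grows exponentially with the force gives a Gumbel law. Bullerjahn *et al.* [11] developed approximations for fast sweeps, and Berglund and Gentz [12] obtained small-noise estimates near slow manifolds and bifurcations. Bounds that hold for every landscape are known for static quantities. In particular, Gao *et al.* [13] bounded the force response of a steady one-dimensional diffusion by the length of its domain, and Owen and Horowitz [14] bounded steady-state sensitivity in kinetic schemes.

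However, these results leave open whether a specially shaped landscape, or a sweep too fast for rate theory, could make the transition much more predictable. In this study, we exclude both possibilities for one fast variable tilted by a monotone slow variable. From a quasistationary start, the transition position is always at least as dispersed as for an exponentially growing rate whose exponent is set by the distance to the threshold (Theorem 1). The proof needs no barrier, small parameter or adiabatic approximation. To our knowledge, no bound of this generality was known. We then show that SISR approaches the bound, and determine how close the DMC comes to the best prediction (Theorem 3).

The paper is organized as follows. Section II introduces the system and the matching conditions. The lower bound is proved in Sec. III and applied to FitzHugh-Nagumo (FHN) systems in Sec. IV. Section V gives conclusions and discussions.

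## II. Fast-slow system and matching conditions

We consider

$$dx=(f(x)-y)\,dt+\sqrt\sigma\,dB,\qquad dy=\varepsilon g(x)\,dt, \tag{1}$$

where $B$ is a standard Brownian motion. The fast subsystem has potential $U(x,y)=xy-\int_0^xf$ and generator $\mathcal L_y=\frac\sigma2\partial_x^2+(f-y)\partial_x$.

The trajectory starts at $(x_0,y_0)$ to the right of a threshold $x=b$, which it first reaches at time $\tau$. The transition position is $Y=y(\tau)$, with $Y=\infty$ if $\tau=\infty$. A prediction is a number that may depend on all parameters but not on the realization. Its root-mean-square (rms) error is at least the standard deviation $\operatorname{sd}Y$.

The two FHN systems of Ref. [4] have $g(x)=x+a$ and either $f(x)=x-x^3/3$ or the piecewise linear (PWL) function

$$f(x)=\begin{cases}5x,&|x|\le1,\\ -10x+15\operatorname{sgn}x,&|x|>1.\end{cases} \tag{2}$$

For $|y|<f(1)$, let $x_l<x_m<x_r$ be the roots of $f(x)=y$. We treat the right branch, since the left one is obtained by $(x,y,a)\to(-x,-y,-a)$. The distance and the quasipotential difference satisfy

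$$S=x_r-x_m,\qquad W=2[U(x_m,y)-U(x_r,y)],\qquad W'=-2S. \tag{3}$$

For the FHN systems we always assume

$$a>-1,\qquad |y_0|<f(1),\qquad -1\le b<x_m(y_0)<x_0. \tag{4}$$

The Kramers escape rate per unit of $y$ is

$$h_K(y)=\frac{A(y)}{\varepsilon}e^{-W(y)/\sigma},\qquad A=\frac{\sqrt{|f'(x_m)f'(x_r)|}}{2\pi(x_r+a)}. \tag{5}$$

Given a smooth positive weight $w$, independent of $\sigma$ and $\varepsilon$, let $y_w$ be the first solution of

$$\int_{y_0}^{y_w}w\,h_K\,dy=w(y_w). \tag{6}$$

The DMC is the case $w=S$. The two variants tested in Ref. [4] are $w=1$ and $w=W$.

Throughout, $\Gamma$ is a Gumbel variable with $P(\Gamma>t)=\exp(-e^t)$. Its variance is $\pi^2/6$ and its mean is $-\gamma$, where $\gamma$ is Euler's constant. Angle brackets denote expectation. The letters $C,c$ denote positive constants, and $\mathcal E$ denotes any quantity of size $O(e^{-c/\sigma})$ as $\sigma\to0$.

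## III. Lower bound on the spread of the transition position

In this section, we place a reflecting wall at $x=R$ and put $L=R-b$. The function $f$ is any Lipschitz function, and $g$ is any smooth positive function on $[b,R]$. The wall will be removed in Sec. IV.

Because $g>0$, we can use $y$ as time. The fast variable then has generator $\mathcal L_y/(\varepsilon g)$. Its quasistationary distribution $\nu$ at $y_0$ has density proportional to $g\varphi e^{-2U(x,y_0)/\sigma}$, where $\varphi>0$ is the principal eigenfunction of

$$\mathcal L_{y_0}\varphi=-\varepsilon h_0\,g\varphi,\qquad \varphi(b)=\varphi'(R)=0. \tag{7}$$

Thus $h_0$ is the initial escape rate. Let $D$ and $s$ be the mean and standard deviation of the distance $x-b$ under $\nu$.

**Theorem 1.** *Let $x_0$ have distribution $\nu$, and write $P(Y>y)=e^{-H(y)}$. For all $\varepsilon,\sigma>0$, the function $H$ is locally Lipschitz and satisfies, almost everywhere,*

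$$H'\le\Phi(H):=h_0+\frac{2H}{\sigma}\min\left\{L,\ D+se^{H/2}\right\}. \tag{8}$$

*Proof.* Assume first that $f$ is smooth. Let $m(x,y)$ be the density of trajectories that have not reached $b$. Put $G=m/(\varepsilon g)$ and $Q(x,y)=\int_x^Rm$. The current toward the threshold obeys

$$J=\frac\sigma2G_x-(f-y)G,\qquad m_y=J_x,\qquad Q_y=-J, \tag{9}$$

with $G(b,y)=J(R,y)=0$. Equation (7) gives $J=h_0Q$ at $y=y_0$.

Fix $y_1>y_0$. Write $F=P(Y>y_1)$ and $H=H(y_1)$, and let $p$ be the density of $Y$ at $y_1$. Let $u(x,y)$ be the probability of surviving until $y_1$ from $(x,y)$. Then

$$\varepsilon g\,u_y+\mathcal L_yu=0,\qquad u(b,y)=u_x(R,y)=0,\qquad \int_b^Rmu\,dx=F.$$

Two paths can be merged when they meet, so $u_x\ge0$. By standard parabolic regularity, all these functions are smooth for $y_0<y<y_1$, and $m$ and $J$ are continuous up to $y_0$.

*Step 1: the current has one sign.* Put $n=G_y=J_x/(\varepsilon g)$. Differentiating Eq. (9) gives

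$$J_y=\frac\sigma2n_x-(f-y)n+G. \tag{10}$$

This is a parabolic equation for $J$ with nonnegative source and initial value. Its boundary conditions are $J_x(b,y)=J(R,y)=0$. By the maximum principle, $J\ge0$.

*Step 2: an identity for the density.* Let $K(y)=\int Ju_x\,dx=-\int m_yu\,dx$. Then $K(y_0)=h_0F$, and $K(y)\to p$ as $y\uparrow y_1$. An integration by parts and Eq. (10) give

$$K'=\int(J_yu_x-J_xu_y)\,dx=\int\left[\frac\sigma2(nu_x)_x+Gu_x\right]dx.$$

The first term integrates to zero because $n(b,y)=u_x(R,y)=0$. Therefore

$$p=h_0F+\int_b^R\!\int_{y_0}^{y_1}Gu_x\,dy\,dx. \tag{11}$$

*Step 3: the contribution of each level $x$.* The equations for $m$ and $u$ imply $(mu)_y=(Ju-\frac\sigma2Gu_x)_x$. Integrating over $[x,R]\times[y_0,y_1]$, we obtain

$$\frac\sigma2\int_{y_0}^{y_1}Gu_x\,dy=Q(x,y_1)+\int_{y_0}^{y_1}Ju\,dy-\int_x^R(mu)(z,y_0)\,dz. \tag{12}$$

Since $u$ increases in $x$, we have $F\ge Qu$, so $u\le\min(1,F/Q)$. By Step 1, $J\,dy=-dQ$ is a positive measure. Hence

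$$\int_{y_0}^{y_1}Ju\,dy\le\int_{Q(x,y_1)}^{Q(x,y_0)}\min(1,F/\alpha)\,d\alpha.$$

Because $Q(x,y_1)\le F$, adding $Q(x,y_1)$ extends this integral down to $\alpha=0$. The last integral in Eq. (12) is at least $FQ(x,y_0)$, since two increasing functions of $x_0$ have nonnegative covariance. Consequently,

$$\frac\sigma2\int_{y_0}^{y_1}Gu_x\,dy\le\int_0^{Q(x,y_0)}\kappa(\alpha)\,d\alpha,\qquad \kappa(\alpha)=\min(1,F/\alpha)-F\ge0. \tag{13}$$

*Step 4: integration over the distance.* Direct calculation gives

$$\int_0^1\kappa=FH,\qquad \int_0^1\kappa^2=2F(1-F-FH)\le FH^2.$$

Let $Z(\alpha)$ be the length of $\{x:Q(x,y_0)>\alpha\}$. For $\alpha$ uniform on $[0,1]$, it has the law of $x_0-b$. Equations (11) and (13) give

$$p\le h_0F+\frac2\sigma\int_0^1Z\kappa\,d\alpha.$$

The integral is at most $LFH$. By the Cauchy-Schwarz inequality applied to $Z-D$, it is also at most $DFH+s\sqrt F\,H$. Dividing by $F$ proves Eq. (8).

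Finally, approximate a Lipschitz $f$ uniformly by smooth functions. The eigenvalue $h_0$ and the density of $\nu$ converge, and the law of $Y$ converges by Girsanov's theorem. Equation (8) says that $y\mapsto\int_0^{H(y)}d\alpha/\Phi(\alpha)$ is 1-Lipschitz, and this property passes to the limit. ∎

The transition occurs almost surely, since the drift is uniformly negative for large $y$. Thus $H(Y)$ has the law of $e^\Gamma$. Theorem 1 now gives two bounds that hold for all parameter values:

$$P(|Y-y_*|\le r)\le2r\left[h_0+\frac{2}{e\sigma}\min\{L,D+2s\}\right]\quad\text{for all }y_*\text{ and }r>0, \tag{14}$$

$$\operatorname{sd}Y\ge\frac{\sigma}{2L}\operatorname{sd}\ln\!\left(e^\Gamma+\frac{\sigma h_0}{2L}\right). \tag{15}$$

The first uses $He^{-H}\le1/e$ and $He^{-H/2}\le2/e$. The second holds because $\frac\sigma{2L}\ln(H+\frac{\sigma h_0}{2L})$ is 1-Lipschitz in $y$, and such a map cannot increase the variance. For a negligible initial rate, the result takes a simpler form.

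**Corollary 1.** *Consider a sequence of systems as in Theorem 1 with $\sigma h_0\to0$. Suppose that either $L\to d$, or $D\to d$ and $s\to0$, where $0<d<\infty$. Then*

$$\liminf\frac{\operatorname{sd}Y}{\sigma}\ge\frac{\pi}{\sqrt{24}\,d}. \tag{16}$$

*The same holds for any variables $\tilde Y$ whose total variation distance from $Y$ tends to zero.*

*Proof.* Take independent copies $Y_1,Y_2$ and put $\Gamma_i=\ln H(Y_i)$. By Theorem 1,

$$\frac{|Y_1-Y_2|}{\sigma}\ge\left|\int_{e^{\Gamma_1}}^{e^{\Gamma_2}}\frac{d\alpha}{\sigma\Phi(\alpha)}\right|.$$

We have $\limsup\sigma\Phi(\alpha)\le2d\alpha$. For each $N$, Fatou's lemma therefore gives

$$\liminf\left\langle\min\{N,(Y_1-Y_2)^2/\sigma^2\}\right\rangle\ge\left\langle\min\{N,(\Gamma_1-\Gamma_2)^2/4d^2\}\right\rangle.$$

The left side is unchanged when $\tilde Y$ replaces $Y$. Let $N\to\infty$. ∎

## IV. Optimality of distance matching in FitzHugh-Nagumo systems

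We first apply the bound to the FHN systems themselves, with no wall and a deterministic starting point.

**Theorem 2.** *Consider either FHN system under Eq. (4), with $a+b>0$ and $x_0=x_r(y_0)$. Let $\sigma,\varepsilon\to0$ in any manner such that $\limsup\sigma\ln(1/\varepsilon)<W(y_0)$. Then Eq. (16) holds with $d=x_0-b$.*

The proof is in Appendix A. The last condition only excludes escape right at the start, so the theorem covers SISR, nearly deterministic passage through the fold, and all intermediate regimes. The condition $a+b>0$ keeps $y$ increasing. It can be met on the right branch for all three values $a=0.8,\ 0.95,\ 1.05$ simulated in Ref. [4].

Next we consider the SISR limit

$$\sigma\to0,\qquad \sigma\ln(1/\varepsilon)\to\beta\in(0,W(y_0)). \tag{17}$$

Define $y_\beta$ by $W(y_\beta)=\beta$, put $S_\beta=S(y_\beta)$, and fix $y_+\in(y_\beta,f(1))$. Let $H_K=\int_{y_0}^yh_K$, and let $\hat y$ be the peak of the Kramers density $h_Ke^{-H_K}$ on $[y_0,y_+]$.

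**Theorem 3.** *Consider either FHN system under Eqs. (4) and (17), with no wall or with a wall at $R>x_r(y_0)$.*

*(a) Uniformly on $[y_0,y_+]$, the difference $P(Y>y)-e^{-H_K(y)}$ is $\mathcal E$ for the PWL system and $O(\sigma)$ for the cubic system.*

*(b) For every weight $w$,*

$$y_w-\hat y=\left.\frac{\sigma^2}{4S^2}\left(\ln\frac wS\right)'\right|_{\hat y}+O(\sigma^3). \tag{18}$$

*Hence $y_w=\hat y+O(\sigma^3)$ for every $\beta$ if and only if $w$ is a constant multiple of $S$.*

*(c) For every weight $w$, the variable $2S_\beta(Y-y_w)/\sigma$ converges in law to $\Gamma$. If $a+b>0$, its first two moments also converge.*

The formula in (a) and its Gumbel limit are the familiar quasistatic approximation [5,7–10]. We need them with error control for the coupled system, which Appendix B provides.

*Proof.* Part (a) and the convergence of moments are proved in Appendix B. For (b), the left side of Eq. (6) is exponentially small at a fixed position below $y_\beta$ and exponentially large above it. Thus $y_w\to y_\beta$. Put $k=2S=-W'$. Near $y_\beta$, integration by parts gives

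$$\int_{y_0}^ywh_K=\frac{\sigma wh_K}{k}\left[1-\frac\sigma k\left(\ln\frac{wA}k\right)'+O(\sigma^2)\right].$$

The function $\ell=\ln(\sigma h_K/k)$ has slope $k/\sigma+O(1)$. For small $\sigma$, the peak $\hat y$ is therefore the unique solution of $h_K=(\ln h_K)'=k/\sigma+(\ln A)'$, and it also tends to $y_\beta$. The two conditions become

$$\ell(y_w)=\frac\sigma k\left(\ln\frac{wA}k\right)'+O(\sigma^2),\qquad \ell(\hat y)=\frac\sigma k(\ln A)'+O(\sigma^2).$$

Subtracting gives first $y_w-\hat y=O(\sigma^2)$ and then Eq. (18). The same expansion with $w=1$ gives $H_K(\hat y+\sigma t/2S_\beta)\to e^t$. Together with (a) and (b), this proves the convergence in law. ∎

Equation (18) explains what is special about the distance: by Eq. (3), it is proportional to the slope of the barrier height. For the PWL system, $W\propto S^2$, so the weights $1$ and $W$ miss the peak by opposite amounts of order $\sigma^2$.

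For $a+b>0$, part (c) also determines the possible improvement:

$$\left\langle(Y-y_S)^2\right\rangle^{1/2}\sim\frac{\sigma}{2S_\beta}\sqrt{\frac{\pi^2}6+\gamma^2},\qquad \operatorname{sd}Y\sim\frac{\pi\sigma}{\sqrt{24}\,S_\beta}. \tag{19}$$

Their ratio is $(1+6\gamma^2/\pi^2)^{1/2}=1.0966\ldots$, so the largest possible reduction of the rms error is about 8.8%. No change of weight gains any of it. All of it is gained by the condition

$$\int_{y_0}^{y_*}S\,h_K\,dy=e^{-\gamma}S(y_*), \tag{20}$$

which gives $\ell(y_*)=-\gamma+O(\sigma)$ and hence $y_*=\langle Y\rangle+o(\sigma)$.

**Corollary 2.** *The factor $2$ in Eq. (8) cannot be decreased. The constant $\pi/\sqrt{24}$ in Corollary 1 and Theorem 2 cannot be increased.*

*Proof.* Take either FHN system with $a>0$ and $y_\beta>0$. Choose $y_0$ just below $y_\beta$, $b$ just below $x_m(y_0)$, and $R$ just above $x_r(y_0)$. Both $L$ and $x_r(y_0)-b$ are then arbitrarily close to $S_\beta$. Equation (19) proves the claim for Theorem 2. By Appendices A and B, it also holds when $x_0$ has distribution $\nu$, and $\sigma h_0\to0$. This proves the claim for Corollary 1. A smaller factor in Eq. (8) would improve that corollary. ∎

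The same fluctuations limit predictions of the period. Put $v_r=x_r+a$ and $v_l=-(x_l+a)$. The period $T_{\rm LC}$ predicted in Ref. [4] is the integral of $(1/v_r+1/v_l)/\varepsilon$ between the two DMC positions.

**Corollary 3.** *Consider the PWL system with $|a|<1$, started at $(x_r(0),0)$, in the limit (17). Let $T$ be the duration of any fixed cycle, between successive arrivals at $x=1$ from $x=-1$. Then $2S_\beta\,\varepsilon(T-T_{\rm LC})/\sigma$ converges in law to*

$$\frac{\Gamma_1}{v_r(-y_\beta)}+\left[\frac1{v_r(y_\beta)}+\frac1{v_l(y_\beta)}\right]\Gamma_2+\frac{\Gamma_3}{v_l(-y_\beta)}, \tag{21}$$

*where the $\Gamma_i$ are independent copies of $\Gamma$.*

The proof is in Appendix C. By Fatou's lemma, every prediction of $T$ has rms error at least $cT_{\rm LC}/\ln(1/\varepsilon)$ in this limit. For a given limiting orbit, coherence can thus improve only logarithmically with the timescale separation.

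## V. Conclusions and discussions

We have shown that the distance to the threshold limits the predictability of a transition driven by a monotone uniform tilt. From a quasistationary start, no landscape or sweep rate can overcome this limit, and SISR comes arbitrarily close to it. In the SISR limit, the DMC locates the peak of the transition density. For monotone slow motion, the factor $e^{-\gamma}$ in Eq. (20) makes it asymptotically optimal in mean square.

Theorem 1 also applies outside oscillators. For $g=1$ and $\sigma=2k_BT$, where $T$ now denotes temperature, Eq. (1) is the standard model of bond rupture under a force ramp. When the initial rate is negligible, the rupture force has standard deviation at least $\pi k_BT/(\sqrt6L)$ at every loading rate. The width obtained from an exponential rate law [9] is therefore a lower bound for all one-dimensional bonds of range $L$.

There are three restrictions. First, Theorems 1 and 2 require $y$ to be monotone up to the threshold. For a transition that crosses the $y$-nullcline, we have only the distributional results of Theorem 3, which cover both branches when $|a|<1$. Second, Theorem 3 is asymptotic and does not rank the conditions at a fixed value such as $\varepsilon=0.05$. Third, the proof of Theorem 1 uses the ordering of a line, so the case of several fast variables remains open.

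## Appendix A: Removal of the wall and of the random starting point

Here we prove Theorem 2. We write $U(x)=U(x,y_0)$ and evaluate $x_m$, $x_r$ and $W$ at $y_0$.

*The wall.* Choose $R>x_0$ with $U(R)>\max_{[b,x_0]}U$. The function $\Lambda(x)=\int_b^xe^{2U/\sigma}$ satisfies $\mathcal L_y\Lambda=(y_0-y)\Lambda'\le0$ for $y\ge y_0$. The probability of reaching $R$ before $b$ is therefore at most $\Lambda(x_0)/\Lambda(R)=\mathcal E$, for every $\varepsilon$. Inserting the wall changes the law of $Y$ by $\mathcal E$ in total variation.

*The quasistationary state.* This step holds for any $R>x_r$. The eigenvalue $\varepsilon h_0$ is the minimum of

$$\frac\sigma2\int\varphi'^2e^{-2U/\sigma}\Big/\int g\varphi^2e^{-2U/\sigma}$$

over functions with $\varphi(b)=0$. A test function that rises linearly from $0$ to $1$ on $[x_m,x_m+\sqrt\sigma]$ gives $\varepsilon h_0\le Ce^{-W/\sigma}$. Thus $h_0=\mathcal E$.

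At $y_0$ we have $(Ge^{2U/\sigma})_x=\frac2\sigma Je^{2U/\sigma}$ and $J\le h_0$. Hence

$$m(x,y_0)\le\frac C\sigma e^{-W/\sigma}\int_b^xe^{2[U(z)-U(x)]/\sigma}dz\le\frac C{\sqrt\sigma}e^{-c(x-x_r)^2/\sigma}+\mathcal E. \tag{A1}$$

For the second inequality, the integrand is at most $1$ when $x\le x_m$ or $z\ge x_r$. The remaining part is bounded by Laplace's method at $z=x_m$. It follows that $\int(x-x_r)^2d\nu=O(\sigma)$, so $D\to x_0-b$ and $s\to0$.

*The starting point.* Use the time $r=(y-y_0)/\varepsilon$ and the coordinate $X=\int_b^x\sqrt g$. Then $X$ has additive noise of strength $\sigma$ and drift

$$(f-y)g^{-1/2}+\frac\sigma4g^{-3/2}.$$

Since $f'(x_r)<0$, this drift decreases in $X$ on a fixed neighborhood of $(x_r,y_0)$.

Run independent copies from $x_r$ and from $\nu$, and merge them when they meet. For fixed $r_1$, both stay in the neighborhood up to time $r_1$ with probability tending to one. Until they meet or leave it, their separation is at most its initial value plus a Brownian motion of variance $2\sigma r$. The mean initial separation is $O(\sqrt\sigma)$. By the reflection principle, they fail to meet by time $r_1$ with probability at most $C/\sqrt{r_1}+o(1)$.

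Since $r_1$ is arbitrary, the two laws of $Y$ approach each other in total variation. Corollary 1 completes the proof. ∎

## Appendix B: Distribution of the transition position in the SISR limit

We use the perturbed test function method [15]. Under Eq. (17), $\varepsilon=\mathcal E$.

Choose $y_-<y_0$ close to $y_0$, so that $x_m(y_-)>b$ and $x_r(y_-)<R$, and put $I=[y_-,y_+]$. Let $\zeta$ be the minimum of $\tau$, the exit time of $y$ from $I$, and $N/\varepsilon$, where $N=2|I|/(1+a)$. If there is no wall, the first argument of Appendix A, with $y_-$ in place of $y_0$, lets us insert a distant one that is reached before $\zeta$ with probability $\mathcal E$. All estimates below are locally uniform in $(x_0,y_0)$.

*Time spent away from the branch.* Choose $\eta>0$ so that the strip $|x-x_r(y)|\le4\eta$, $y\in I$, lies in $1<x<R$. Let $\theta_1,\theta_2$ be smooth functions of $|x-x_r(y)|$ that rise from $0$ to $1$ on $[\eta,2\eta]$ and $[3\eta,4\eta]$, respectively. Define $V$ by $V(x_r(y),y)=0$ and

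$$V_x=\frac2\sigma\theta_1(x,y)\int_x^{\bar x}\theta_2(z,y)\,e^{2[U(x,y)-U(z,y)]/\sigma}dz,$$

where $\bar x=x_m$ for $x<x_r$ and $\bar x=R$ for $x>x_r$.

The exponent is nonpositive, and the integrand is $\mathcal E$ wherever $\partial_x\theta_1\ne0$. Hence $\mathcal L_yV=-\theta_2+\mathcal E$, $|V|+|V_y|\le C/\sigma^2$ and $V_x(R,y)=0$. Itô's formula gives

$$\langle\Theta\rangle=\mathcal E,\qquad \Theta:=\varepsilon\int_0^\zeta\theta_2\,dt. \tag{B1}$$

For $t\le\zeta$ we have $y(t)\ge y_0+(1+a)\varepsilon t-C\Theta$. Therefore, with probability $1-\mathcal E$, either $\zeta=\tau$ or $y(\zeta)=y_+$.

*The escape rate.* Define

$$\chi(x,y)=\frac2\sigma\int_b^x\!\int_z^Rg(z')\,e^{2[U(z,y)-U(z',y)]/\sigma}dz'\,dz,\qquad h=\frac1{\varepsilon\chi(R,y)},\qquad \phi=\varepsilon h\chi.$$

Then $\mathcal L_y\phi=-\varepsilon gh$ and $\phi(b,y)=\phi_x(R,y)=0$. On $b\le z\le z'\le R$, the exponent has a unique, nondegenerate maximum at $(x_m,x_r)$. Differentiation in $y$ multiplies the integrand by $2(z-z')/\sigma$. Laplace's method gives, uniformly on $I$,

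$$h=h_K(1+O(\sigma)),\qquad (\ln h)'=\frac{2S+o(1)}\sigma,\qquad |\phi|+\sigma|\phi_y|\le C. \tag{B2}$$

It also shows that $1-\phi$ and $\phi_y$ are $\mathcal E$ when $x$ exceeds $x_m$ by a fixed amount. For the PWL system, the exponent is exactly quadratic near its maximum and $g$ is affine. The error $O(\sigma)$ in Eq. (B2) is then $\mathcal E$.

*Proof of Theorem 3(a).* Let $Y^\circ\in[y_0,y_+]$ satisfy $P(Y^\circ>y)=\exp(-\int_{y_0}^yh)$ for $y_0\le y<y_+$. By Eq. (B2), its density is at most $C/\sigma$, and its atom at $y_+$ has mass $\mathcal E$.

Let $\xi(y)$ rise smoothly from $0$ to $1$ over an interval of length $\delta\le1$, with $0\le\xi'\le2/\delta$. Put

$$\psi(y)=\int_y^{y_+}\xi'(z)\exp\left(-\int_y^zh\right)dz.$$

Then $0\le\psi\le1$ and $\psi'=h\psi-\xi'$. Since $h$ increases, $|\psi'|\le2/\delta$. The generator of Eq. (1), applied to $\xi+\phi\psi$, gives

$$\varepsilon g\left[(\phi-1)\psi'+\phi_y\psi\right].$$

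Its absolute value is at most $\varepsilon(\mathcal E+C\theta_2/\sigma)/\delta$. The product $\phi\psi$ vanishes at $x=b$ and at $y=y_+$. Itô's formula and Eq. (B1) yield

$$\langle\xi(y(\zeta))\rangle=\xi(y_0)+\psi(y_0)+\mathcal E/\delta=\langle\xi(Y^\circ)\rangle+\mathcal E/\delta.$$

The error bound does not depend on the location of the interval. Taking $\delta=e^{-c/\sigma}$ with small $c$ shows that the distribution functions of $y(\zeta)$ and $Y^\circ$ differ by $\mathcal E$. In particular, $P(y(\zeta)=y_+)=\mathcal E$, so $Y=y(\zeta)$ with probability $1-\mathcal E$. Equation (B2) now gives (a).

*Moments.* Suppose $a+b>0$, so that $Y\ge y_0$. The generator multiplies $e^{x+y/\varepsilon}$ by $\sigma/2+f(x)-y+x+a$. On $x\ge b$, $y\ge y_0$, this factor is negative outside a bounded set, which lies below some level $y_2>y_0$. The trajectory spends time at most $C/\varepsilon$ below $y_2$. Hence

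$$\left\langle e^{(Y-y_2)/\varepsilon}\right\rangle\le C/\varepsilon.$$

The first two moments of $(Y-\hat y)/\sigma$ and $(Y^\circ-\hat y)/\sigma$ therefore differ by $\mathcal E$. The latter variable has uniformly exponential tails, because $\sigma h(\hat y)\to2S_\beta$ and $(\ln h)'\ge c/\sigma$. Its moments thus converge to those of $\Gamma/2S_\beta$.

With a wall, the tail estimate is uniform over all $x_0$. By Eq. (A1), $\nu$ gives mass $\mathcal E$ to the complement of any neighborhood of $x_r(y_0)$. So the conclusions also hold when $x_0$ has distribution $\nu$. ∎

## Appendix C: Fluctuations of the period

For the PWL system, $(f(x)-y)/10=x_r(y)-x$ when $x\ge1$. Consider

$$\int_{y_0}^y\frac{dz}{v_r(z)}+\frac{\varepsilon x}{10\,v_r(y)},$$

stopped at $\zeta$ or on reaching the distant level $R$ of Appendix B. Its drift is $\varepsilon+O(\varepsilon\theta_2+\varepsilon^2)$, and its martingale part has variance $O(\varepsilon\sigma)$. By Eq. (B1),

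$$\varepsilon\tau=\int_{y_0}^Y\frac{dz}{v_r(z)}+o(\sigma)\quad\text{in probability}. \tag{C1}$$

Take $b=-1$. Since $|a|<1$ and $y_\beta>0$, Theorem 3 and Eq. (C1) apply to each successive passage, after reflection for the left branch. The estimates are locally uniform in the starting point, and $\hat y$ does not depend on it. By the strong Markov property, the rescaled transition positions are asymptotically independent.

The three transitions that delimit a cycle thus deviate from their DMC positions by amounts which, divided by $\sigma/2S_\beta$, converge jointly to $(-\Gamma_1,\Gamma_2,-\Gamma_3)$. Linearizing Eq. (C1) and its left-branch counterpart in their endpoints gives Eq. (21). ∎
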